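\documentclass{ifacconf}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{On Separable and Locally Separable Contraction Metrics for Monotone Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A certificate of contraction for a large network is most useful when it is well conditioned and built from local terms. Manchester and Slotine obtained separable metrics for linearly coupled cooperative networks that contract in a state-independent metric. We strengthen their theorem in two ways. First, we allow any monotone system whose Jacobians have an entrywise greatest element and a symmetric part bounded above, and which contracts uniformly under additive inputs. We obtain a separable metric at every smaller rate, with a dimension-free overshoot bound whose constant is asymptotically sharp. Second, we show that every contracting monotone network with bounded Lipschitz Jacobian has a diagonal metric whose weights depend only on states within an explicit graph distance. It is valid on any prescribed tube about a solution, and globally if the coupling is bounded. For fixed system constants and graphs of uniformly subexponential growth, the distance is independent of the network size. Its order is attained on chains.
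\end{abstract}

\end{frontmatter}

\section{Introduction}

Models of road traffic, epidemics and neural populations often have a great many states, each interacting with only a few others. A stability certificate for such a model is of little use if every one of its terms involves the whole state, or if the bounds it provides deteriorate as nodes are added. It is therefore important to know when nothing essential is lost by searching among local certificates.

For positive linear systems the situation is well understood. Stability implies the existence of a diagonal quadratic Lyapunov function \citep{berman,rantzer}, and the bounded real lemma holds with diagonal storage \citep{tanaka}. Diagonal Lyapunov functions also exist in the bounded time-varying case \citep{khong}. Constructions and counterexamples for nonlinear monotone systems are given by \cite{dirr}.

Contraction analysis \citep{lohmiller} studies a nonlinear system through its linearizations along all solutions, and separable contraction metrics lead to convex conditions for distributed control design \citep{shiromoto}. \cite{ms} asked when a contracting monotone system has such a metric. They proved that it does if the coupling is linear and the given metric is independent of the state. Their theorem does not quantify the rate or the conditioning of the new metric.

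Later work has mostly taken one of two routes. Sufficient conditions in weighted $l^1$ and $l^\infty$ norms were developed by \cite{coogan}, and characterizations of contraction in a given norm by \cite{jafarpour}. Converse theorems were proved by \cite{kawano}; see also \citet[Theorem~18]{avram}. These converse results decompose the metric in the tangent vector, but allow each weight to depend on the entire state.

In this paper we first extend the theorem of \cite{ms} to a class of nonlinear couplings, under a weaker contraction hypothesis, and find the sharp asymptotic trade-off between rate and conditioning. We then drop the structural assumptions on both the coupling and the given metric, asking only that the Jacobian be bounded and Lipschitz. Exact separability can now fail. We show that each weight can nevertheless be confined to a graph neighbourhood of explicit radius, on any tube about a solution, or globally for bounded coupling.

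Truncation to graph neighbourhoods has been used to approximate value functions of networked systems \citep{qu,sperl}, and we borrow that idea. Here the required spatial decay is derived from contraction, and the truncated object is an exact certificate.

\section{Notation and Preliminaries}

The symbol $\le$ is entrywise for both vectors and matrices, $\preceq$ is the semidefinite order, and $\one$ is the vector of ones. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and spectral norms, and $\|A\|_\star$ for the largest absolute row or column sum of $A$, so that $\|A\|\le\|A\|_\star$. A matrix is {\em Metzler} if its off-diagonal entries are non-negative.

We study systems
\begin{equation}\label{eq:sys}
\dot x=f(x,t),\qquad x\in\R^n,\ t\ge0,
\end{equation}
with Jacobian $J=\partial f/\partial x$. Both $f$ and $J$ are locally bounded, and jointly continuous except at a discrete set of times. The remaining times are called {\em regular}. Throughout we assume that, for some $\omega\ge0$,
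\begin{equation}\label{eq:omega}
J(x,t)+J(x,t)^\top\preceq2\omega I\quad\text{for all }x,t.
\end{equation}
The system is {\em monotone} if $J$ is everywhere Metzler. We will use the standard fact that the transition matrix of a linear system with Metzler coefficients is non-negative, and is entrywise nondecreasing in those coefficients \citep{smith}.

The system is {\em contracting with rate $\lambda>0$ and overshoot $C>1$} if, along every solution, the transition matrix of $\dot\delta=J(x(t),t)\delta$ satisfies
\begin{equation}\label{eq:contr}
\|\Phi(t,s)\|\le Ce^{-\lambda(t-s)},\qquad t\ge s.
\end{equation}
It is contracting {\em under all inputs} if this holds, with the same constants, for $\dot x=f(x,t)+u(t)$ and every piecewise-continuous, locally bounded $u$.

A {\em metric with rate $\mu>0$ and overshoot $\gamma$} is a locally Lipschitz symmetric matrix function $M(x,t)$ such that $\alpha_1I\preceq M\preceq\alpha_2I$, where $\alpha_1>0$ and $\sqrt{\alpha_2/\alpha_1}\le\gamma$, and
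\begin{equation}\label{eq:metric}
\dot M+J^\top M+MJ\preceq-2\mu M
\end{equation}
along every solution for almost all $t$. It is {\em valid on} a set if \eqref{eq:metric} is required only while the solution lies in that set. Unless a set is named, metrics are global. A global metric gives \eqref{eq:contr} with its own rate and overshoot.

Two observations on state-independent metrics $M(t)$ will be useful. By integrating along the solution starting at $(x,t)$, we see that \eqref{eq:metric} holds for all $x$ at each regular time where $\dot M$ exists. Such a metric therefore gives contraction under all inputs. Secondly, if $f$ is time-invariant, any limit point of $T^{-1}\int_0^TM(t)dt$ as $T\to\infty$ is a constant metric with the same rate and bounds. We refer to this as {\em averaging}.

\section{Problem Statement}

We regard the coordinates as the nodes of a connected undirected graph, with distance $d(i,j)$ and balls $B_i(r)=\{j:d(i,j)\le r\}$. Each $f_i$ depends only on $t$ and the states in $B_i(1)$. A diagonal metric
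\[
\delta^\top M(x,t)\delta=\sum_i m_i(x,t)\delta_i^2
\]
is called {\em $r$-separable} if each $m_i$ depends only on $t$ and the states in $B_i(r)$. The case $r=0$ is {\em sum-separability}.

The main theorem of \cite{ms} concerns
\begin{equation}\label{eq:lin}
\dot x_i=g_i(x_i,t)+\sum_jk_{ij}(t)x_j,
\end{equation}
with $k_{ij}\ge0$ for $i\ne j$ and $\partial g_i/\partial x_i$ bounded above. It states that a metric $M(t)$ can be replaced by a diagonal one. Its proof applies the result of \cite{khong}, which is for bounded coefficients, so we take the $k_{ij}$ to be bounded. Then \eqref{eq:omega} holds.

\begin{prob}
Given a contracting monotone system, for which $r$ does it have an $r$-separable metric, and with what rate and overshoot?
\end{prob}

\section{Motivation: distributed verification}

Even for a diagonal metric, \eqref{eq:metric} is a matrix inequality involving the whole network. The metrics in this paper come with a simpler certificate, made of $2n$ scalar inequalities that are linear in the unknown functions.

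\begin{prop}\label{prop:pair}
Let \eqref{eq:sys} be monotone and $\mu,\beta>0$. Suppose $p(x,t)$ and $q(x,t)$ are locally Lipschitz vectors with positive entries, and along solutions
\begin{equation}\label{eq:pair}
\begin{aligned}
\dot q&\ge(J+\mu I)q+\beta p,\\
-\dot p&\ge(J+\mu I)^\top p+\beta q.
\end{aligned}
\end{equation}
Put $\gamma=1+2(\omega+\mu)/\beta$. Then
\[
m_i=\frac{\gamma p_i+q_i}{p_i+\gamma q_i}
\]
defines a diagonal metric with rate $\mu$ and overshoot $\gamma$, valid wherever \eqref{eq:pair} holds.
\end{prop}
\begin{pf}
Clearly $\gamma^{-1}\le m_i\le\gamma$. Let $A=J+\mu I$, $N=\diag(p_i/q_i)$ and
\[
S=\dot N+A^\top N+NA+\beta(I+N^2).
\]
This matrix is symmetric and Metzler. Since $Nq=p$,
\[
\begin{aligned}
Sq&=\dot Nq+N(Aq+\beta p)+A^\top p+\beta q\\
&\le\dot Nq+N\dot q-\dot p=0.
\end{aligned}
\]
Hence $S\preceq0$, by the identity
\[
\zeta^\top S\zeta=\sum_i\frac{(Sq)_i}{q_i}\zeta_i^2
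-\sum_{i<j}S_{ij}q_iq_j\Big(\frac{\zeta_i}{q_i}-\frac{\zeta_j}{q_j}\Big)^2 .
\]

Now set $a=1/\gamma$, so that $M=(N+aI)(I+aN)^{-1}$. Any $\delta$ can be written as $\zeta+a\eta$ with $\eta=N\zeta$, and then $M\delta=\eta+a\zeta$. Expanding gives
\[
\begin{aligned}
\delta^\top(\dot M+2MA)\delta={}&(1-a^2)\zeta^\top(\dot N+2NA)\zeta\\
&+a(1+a)(\zeta+\eta)^\top A(\zeta+\eta)\\
&+a(1-a)(\zeta-\eta)^\top A(\zeta-\eta).
\end{aligned}
\]
By $S\preceq0$ and \eqref{eq:omega}, the right-hand side is at most
\[
(1+a)\big[2a(\omega+\mu)-(1-a)\beta\big](|\zeta|^2+|\eta|^2),
\]
which is zero by the choice of $\gamma$.
\end{pf}

\begin{rem}
If $p_i,q_i$ depend only on $B_i(r)$, with $r\ge1$, then the $i^{th}$ rows of \eqref{eq:pair} involve only $B_i(r+1)$. The quotient $p_i/q_i$ is the classical choice of diagonal weight \citep{berman}, and $S\preceq0$ is a time-varying form of the diagonal bounded real inequality of \cite{tanaka}. The passage from $N$ to $M$ controls the overshoot without any lower bound on the $J_{ii}$.
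\end{rem}

\section{Main Results}

Given a rate $\lambda$, an overshoot $C$ and a target rate $\mu\in(0,\lambda)$, we write
\begin{equation}\label{eq:Gamma}
\eps=\lambda-\mu,\qquad \Gamma=1+\frac{2C(\omega+\mu)}{\lambda-\mu}.
\end{equation}

\subsection{Sum-Separable Metrics}

We say that \eqref{eq:sys} has a {\em greatest Jacobian} if, for each $t$, the closure of $\{J(x,t):x\in\R^n\}$ has an entrywise greatest element $\bar J(t)$. This is true of \eqref{eq:lin}. It is true more generally of $\dot x_i=\sum_jf_{ij}(x_j,t)$ when, for each $j$ and $t$, the slopes of $f_{1j},\dots,f_{nj}$ are bounded above and have a common maximizing sequence. An example is
\[
\dot x_i=a_i(t)x_i-x_i^3+\sum_{j\ne i}k_{ij}(t)\tanh(b_{ij}x_j)
\]
with $k_{ij},b_{ij}\ge0$.

\begin{thm}\label{thm:sep}
Suppose \eqref{eq:sys} is monotone, satisfies \eqref{eq:omega}, has a greatest Jacobian, and is contracting under all inputs with rate $\lambda$ and overshoot $C$. Then for every $\mu\in(0,\lambda)$ it has a metric $\sum_im_i(t)\delta_i^2$ with rate $\mu$ and overshoot $\Gamma$. If $f$ is time-invariant, the $m_i$ can be taken constant.
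\end{thm}
\begin{pf}
Let $x^1,x^2,\dots$ be dense in $\R^n$. Then $\bar J=\sup_kJ(x^k,\cdot)$ is measurable and satisfies \eqref{eq:omega}. It is locally bounded, because $\bar J\ge J(0,\cdot)$ and $\one^\top\bar J\one\le n\omega$.

Let $\xi^k(t)$ be the first of $x^1,\dots,x^k$ that minimizes $\|J(\cdot,t)-\bar J(t)\|$ over these points. By dominated convergence, $J(\xi^k(\cdot),\cdot)\to\bar J$ in $L^1$ on any given bounded interval. Each $\xi^k$ is bounded, so we may mollify it and retain this convergence. A smooth curve $\xi$ is a solution for the input $u=\dot\xi-f(\xi,t)$. Transition matrices depend continuously on their coefficients in $L^1$, so that of $\bar J$ satisfies \eqref{eq:contr}.

Let $\Psi\ge0$ be the transition matrix of $\bar J+\mu I$, and on $L^2([0,\infty),\R^n)$ define
\[
(Gu)(t)=\int_0^t\Psi(t,s)u(s)ds.
\]
Put $\beta=\eps/C$. By Young's inequality and $C>1$,
\[
\|G\|\le\int_0^\infty\min\{e^{(\omega+\mu)\tau},Ce^{-\eps\tau}\}d\tau<1/\beta .
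\]
The function $q^0=\Psi(\cdot,0)\one$ is positive and lies in $L^2$, so we can define
\[
q=\sum_{k\ge0}(\beta^2GG^*)^kq^0,\qquad p=\beta G^*q.
\]
Then $q=q^0+\beta Gp$ and $p(t)=\beta\int_t^\infty\Psi(s,t)^\top q(s)ds$. Both are positive and locally Lipschitz, and
\[
\dot q=(\bar J+\mu I)q+\beta p,\qquad-\dot p=(\bar J+\mu I)^\top p+\beta q .
\]
Since $J\le\bar J$, the inequalities \eqref{eq:pair} hold, and Proposition~\ref{prop:pair} applies with $\gamma=\Gamma$. The last claim follows by averaging.
\end{pf}

\begin{rem}
A metric $M(t)$ gives contraction under all inputs, so Theorem~\ref{thm:sep} contains the theorem of \cite{ms}. Its hypothesis may also be verified by state-dependent metrics, a different one for each input, with common rate and overshoot.
\end{rem}

\subsection{Locally Separable Metrics}

We now allow general nonlinear coupling and require contraction only of \eqref{eq:sys} itself, in whatever metric. We assume that for all $x,y,t$,
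\begin{equation}\label{eq:LH}
\begin{gathered}
\|J(x,t)\|_\star\le L,\\
\|J(x,t)-J(y,t)\|_\star\le H|x-y|_\infty .
\end{gathered}
\end{equation}
In particular one can take $\omega\le L$. The graph enters through the single number
\[
Z=\max_i\sum_j\exp\Big(-\frac{\eps\,d(i,j)}{40L}\Big).
\]

\begin{thm}\label{thm:loc}
Suppose \eqref{eq:sys} is monotone, satisfies \eqref{eq:omega} and \eqref{eq:LH}, and is contracting with rate $\lambda$ and overshoot $C$. Let $\mu\in(0,\lambda)$, $R>0$, and let $x^\star$ be any solution. Then there is an $r$-separable metric with rate $\mu$ and overshoot $2\Gamma$, valid on the tube $|x-x^\star(t)|_\infty\le R$, where
\begin{equation}\label{eq:radius}
r\le c_0\frac L\eps\log\frac{2CZL}{\eps}+\log\Big(1+\frac{HR}L\Big)
\end{equation}
and $c_0$ is an absolute constant. The metric is global if the coupling is bounded, in the sense that for all $j$ and $t$,
\begin{equation}\label{eq:bc}
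|f_j(x,t)-f_j(y,t)|\le LR\quad\text{whenever }x_j=y_j.
\end{equation}
It is time-invariant if $f$ is time-invariant and $x^\star$ is an equilibrium.
\end{thm}

The proof solves a forward-backward linear equation along each solution, and shows that its value at a node is insensitive to distant data. The weighted estimates adapt the methods of \cite{combes} and \cite{lieb}.

\begin{pf}
Rescale time so that $L=1$. Then $\lambda\le1$, since $\|\Phi(t,s)\|\ge e^{-(t-s)}$. Extend $f$ to $t<0$ by itself if it is time-invariant, and by $f(x,t)=-x$ otherwise. The hypotheses persist, and all solutions exist on $\R$. Set
\[
\beta=\frac{\eps}{2C},\quad\nu=\frac{\eps}{40},\quad P=\frac{40C\sqrt Z}{\eps},
\]
\[
\begin{gathered}
\ell=1+\lceil2\nu^{-1}\log(30P^2)\rceil,\\
r=5(\ell+1)+\lceil\log(1+HR)\rceil .
\end{gathered}
\]
Then \eqref{eq:radius} holds, and $\theta:=6P^2e^{-\nu(\ell-1)/2}\le1/5$.

{\em Step 1: a linear estimate.}
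Let $\mathcal A$ be the set of measurable matrix functions on $\R$ such that
\[
-I\le A(s)\le J(y(s),s)+\mu I
\]
for some solution $y$. For $A\in\mathcal A$ we have $\|A+I\|_\star\le3$, and $A_{jk}=0$ when $d(j,k)>1$. With $\tau=s-\sigma\ge0$, its transition matrix satisfies $\Psi(s,\sigma)\ge e^{-\tau}I$ and $\|\Psi(s,\sigma)\|\le Ce^{-\eps\tau}$. For bounded $u,v$ consider
\begin{equation}\label{eq:fb}
\dot q=Aq+\beta p+u,\qquad-\dot p=A^\top p+\beta q+v .
\end{equation}
Write $z=(q,p)$ and $|z_i|=\max\{|q_i|,|p_i|\}$. We claim that there is a unique bounded solution, and that for every $i$ and $t$,
\begin{equation}\label{eq:K}
|z_i(t)|\le P\sup_{j,s}\rho_j(s)^{1/2}\max\{|u_j(s)|,|v_j(s)|\},
\end{equation}
where $\rho_j(s)=e^{-\nu(d(i,j)+|s-t|)}$ is the weight centred at $(i,t)$.

Let $D=\diag_j(e^{-d(i,j)})$. Conjugation by $D^{\pm1}$ multiplies each entry of $A+I$ by at most $e$, so
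\[
\|D^{\pm1}\Psi D^{\mp1}\|\le e^{(3e-1)\tau}\le e^{8\tau}.
\]
The entries of $D^{\pm\nu}\Psi D^{\mp\nu}$ are geometric means of those of $\Psi$ and $D^{\pm1}\Psi D^{\mp1}$, with exponents $1-\nu$ and $\nu$. H\"older's inequality, applied to the bilinear form on non-negative vectors, gives
\begin{equation}\label{eq:CT}
\|D^{\pm\nu}\Psi D^{\mp\nu}\|\le(Ce^{-\eps\tau})^{1-\nu}e^{8\nu\tau}\le Ce^{-(\eps-9\nu)\tau}.
\end{equation}

Define $(Gu)(s)=\int_{-\infty}^s\Psi(s,\sigma)u(\sigma)d\sigma$ and $(G^*v)(\sigma)=\int_\sigma^\infty\Psi(s,\sigma)^\top v(s)ds$. For bounded functions, \eqref{eq:fb} is equivalent to
\[
q=G(\beta p+u),\qquad p=G^*(\beta q+v).
\]
We use the norm $\|u\|_\rho^2=\int\sum_j\rho_j^2u_j^2\,ds$. After conjugation by $\rho$, the kernels of $G$ and $G^*$ have norm at most $Ce^{-(\eps-10\nu)\tau}=Ce^{-3\eps\tau/4}$. Thus $\beta G$ and $\beta G^*$ have norm at most $2/3$. The Neumann series, whose terms do not depend on $(i,t)$, converges to the unique solution of finite norm, and
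\[
\|(\beta p+u,\beta q+v)\|_\rho\le3\|(u,v)\|_\rho .
\]
Since $\rho_i(t)=1$, the Cauchy--Schwarz inequality now gives $|z_i(t)|\le3C\eps^{-1/2}\|(u,v)\|_\rho$. Finally, $\int\sum_j\rho_j\,ds\le80Z/\eps$, so $\|(u,v)\|_\rho$ is at most $(160Z/\eps)^{1/2}$ times the supremum in \eqref{eq:K}. As $3\sqrt{160}<40$, the claim follows.

Denote by $z[A]$ the solution for $u=v=\one$. All terms of the series are non-negative, so the entries of $z[A]$ lie in $[1,P]$. For $A,\tilde A\in\mathcal A$, the difference $z[A]-z[\tilde A]$ solves \eqref{eq:fb} with $u=(A-\tilde A)q[\tilde A]$ and $v=(A-\tilde A)^\top p[\tilde A]$. Therefore
\begin{equation}\label{eq:lip}
|z_i[A](t)-z_i[\tilde A](t)|\le P^2\sup_{j,s}\rho_j(s)^{1/2}\Delta_j(s),
\end{equation}
where $\Delta_j$ is the larger of the absolute sums of row $j$ and column $j$ of $A-\tilde A$.

{\em Step 2: the local weights.}
Let $\pi_i(x,t)$ agree with $x$ on $B_i(r)$ and with $x^\star(t)$ elsewhere, and let $y$ be the solution with $y(t)=\pi_i(x,t)$. Let $E$ be the coordinate projection onto $B_i(\ell)$. Take a 1-Lipschitz function $\chi:\R\to[0,1]$ equal to one on $[-\ell,\ell]$ and zero outside $[-\ell-1,\ell+1]$. Define
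\[
A^{i,x,t}(s)=-I+\chi(s-t)E\big[J(y(s),s)+(1+\mu)I\big]E,
\]
which belongs to $\mathcal A$, and
\[
(\hat q_i,\hat p_i)(x,t)=z_i[A^{i,x,t}](t).
\]
These functions are positive and depend only on $t$ and the states in $B_i(r)$. They are locally Lipschitz, by \eqref{eq:fb}, \eqref{eq:lip} and Lipschitz dependence of solutions on initial data. In the time-invariant case the construction commutes with time shifts.

We will show that $\hat p,\hat q$ satisfy \eqref{eq:pair}. Fix a solution $x(\cdot)$, and a regular time $t$ at which $\hat p,\hat q$ are differentiable along it. Assume that $x(t)$ is in the tube or that \eqref{eq:bc} holds. Write $A(s)=J(x(s),s)+\mu I$ and $A^{i,t}=A^{i,x(t),t}$, and let $y^t$ be the solution used to define $A^{i,t}$.

The difference of two solutions $y,\tilde y$ obeys a linear equation whose matrix is an average of Jacobians. Conjugating by $D$ gives
\begin{equation}\label{eq:speed}
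|D(y-\tilde y)(s)|_\infty\le e^{3|s-\sigma|}|D(y-\tilde y)(\sigma)|_\infty
\end{equation}
for all $s,\sigma$. Also, $EJE$ depends only on the states in $B_i(\ell+1)$. By \eqref{eq:LH} and the choice of $r$, for any $\kappa\ge0$,
\begin{equation}\label{eq:impl}
\begin{gathered}
\max_{j\in B_i(\ell+1)}D_{jj}|y_j-\tilde y_j|\le\kappa Re^{3(\ell+1)-r}\\
\Longrightarrow\quad\|E[J(y,s)-J(\tilde y,s)]E\|_\star\le\kappa e^{-\ell}.
\end{gathered}
\end{equation}

{\em Step 3: the error in the values.}
We first check that $x(s)$ and $y^t(s)$ satisfy the premise of \eqref{eq:impl} with $\kappa=1$ when $|s-t|\le\ell+1$. In the tube this follows from \eqref{eq:speed}, since $|D(x-y^t)(t)|_\infty\le Re^{-r}$. Under \eqref{eq:bc}, let $F$ be the projection onto $B_i(r)$ and $w=F(x-y^t)$. Then $w(t)=0$ and
\[
\begin{aligned}
\dot w={}&F[f(y^t+w,s)-f(y^t,s)]\\
&+F[f(x,s)-f(y^t+w,s)].
\end{aligned}
\]
The second term is bounded by $R$ and supported at distance $r$ from $i$. The argument for \eqref{eq:speed} then gives $|Dw(s)|_\infty\le Re^{3|s-t|-r}$, as required.

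Now compare $A^{i,t}$ with $A$. If $j\in B_i(\ell-1)$ and $|s-t|\le\ell$, then $\Delta_j(s)\le e^{-\ell}$ by \eqref{eq:impl}. For all other $(j,s)$ we have $\Delta_j(s)\le6$, and the weight centred at $(k,t)$ is at most $e^{-\nu(\ell-1)}$ for each $k\in B_i(1)$. Hence \eqref{eq:lip} gives
\[
|z_k[A^{i,t}](t)-z_k[A](t)|\le\theta,\qquad k\in B_i(1).
\]
Applying this also with $k$ in place of $i$, we obtain
\begin{equation}\label{eq:val}
|z_k[A^{i,t}](t)-z_k[A^{k,t}](t)|\le2\theta,\qquad k\in B_i(1).
\end{equation}

{\em Step 4: the error in the derivatives.}
Put $\pi=\pi_i(x(t),t)$. As $h\to0$, we have $(y^{t+h}-y^t)(t+h)=hb+o(h)$, where
\[
b_j=\begin{cases}f_j(x(t),t)-f_j(\pi,t),&j\in B_i(r),\\
f_j(x^\star(t),t)-f_j(\pi,t),&j\notin B_i(r).\end{cases}
\]
This vector vanishes on $B_i(r-1)$, and $|b|_\infty\le R$ under either assumption. Thus $|Db|_\infty\le Re^{-r}$. By \eqref{eq:speed}, the pair $y^{t+h}(s),y^t(s)$ satisfies the premise of \eqref{eq:impl} with $\kappa=|h|+o(h)$, uniformly for $|s-t|\le\ell+1$.

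The only other contribution to $A^{i,t+h}-A^{i,t}$ comes from the shift of $\chi$. It has norm at most $3|h|$ and vanishes for $|s-t|\le\ell-|h|$. Consequently \eqref{eq:lip} gives
\begin{equation}\label{eq:der}
\begin{aligned}
\limsup_{h\to0}\frac{|z_i[A^{i,t+h}](t+h)-z_i[A^{i,t}](t+h)|}{|h|}&\\
\le P^2(e^{-\ell}+3e^{-\nu\ell/2})&\le\theta .
\end{aligned}
\end{equation}

{\em Step 5: conclusion.}
The function $A^{i,t}$ is continuous at $t$. Since $\ell\ge1$ and $r\ge2$, row $i$ and column $i$ of $A^{i,t}(t)$ agree with those of $A(t)$. By \eqref{eq:fb} and \eqref{eq:der}, followed by \eqref{eq:val} and $\|A\|_\star\le2$,
\[
\begin{aligned}
\frac{d}{dt}\hat q_i&\ge\big(A(t)q[A^{i,t}](t)\big)_i+\beta\hat p_i+1-\theta\\
&\ge(A(t)\hat q)_i+\beta\hat p_i+1-5\theta .
\end{aligned}
\]
In the same way,
\[
-\frac d{dt}\hat p_i\ge(A(t)^\top\hat p)_i+\beta\hat q_i+1-5\theta .
\]
Since $5\theta\le1$, we have \eqref{eq:pair}. Proposition~\ref{prop:pair} yields an $r$-separable metric with overshoot $1+4C(\omega+\mu)/\eps\le2\Gamma$.
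\end{pf}

\begin{rem}
If every ball of radius $k$ has at most $V(k)$ nodes, for a fixed subexponential function $V$, then $Z$ is bounded independently of $n$, and hence so is $r$. This covers lattices of any fixed dimension. If \eqref{eq:contr} holds in the norm $\|\cdot\|_\star$, then $Z$ can be replaced by $1$ on {\em every} graph. Indeed, \eqref{eq:CT} then holds in $\|\cdot\|_\star$, and Step 1 with the norm $\sup_{j,s}\rho_j|u_j|$ gives \eqref{eq:K} with constant $4C/\eps$.
\end{rem}

\begin{rem}\label{rem:global}
By \eqref{eq:CT}, the row sums of $\Phi$ are at most $C\sqrt Z$. Solutions starting within $R/(C\sqrt Z)$ of $x^\star$ in the maximum norm therefore remain in the tube. Also, if locality is not wanted we can take $\pi_i(x,t)=x$, so that $y^t=x$ and $b=0$. This gives a global diagonal metric with the dimension-free overshoot $2\Gamma$, without \eqref{eq:bc}.
\end{rem}

\section{Additional Results}

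The results of this section show how far the main theorems can be improved.

\subsection{Sharpness of the Overshoot}

The constant $2$ in \eqref{eq:Gamma} cannot be reduced, even for linear systems with five states.

\begin{prop}
Let $\lambda>0$, $\omega\ge0$ and $\vartheta\in(0,1)$. There are $C>1$ and a Metzler $J\in\R^{5\times5}$ such that $\dot x=Jx$ satisfies \eqref{eq:omega} and \eqref{eq:contr}, and for all $\mu<\lambda$ sufficiently close to $\lambda$, every diagonal metric with rate $\mu$ has overshoot at least $\vartheta\Gamma$. No diagonal metric has rate $\lambda$.
\end{prop}
\begin{pf}
Let $W=\omega+\lambda$, take $b,c,\eta>0$ with $c\eta<W$, and put $k=2\sqrt{b(W-c\eta)}$. Set $J=A-\lambda I$, where $A$ is lower bidiagonal with diagonal $(-b,-\eta,0,-\eta,-b)$ and subdiagonal $(k,c\eta,c\eta,k)$. Completing the squares in $x_1$ and $x_5$ gives $x^\top Ax\le W|x|^2$, which is \eqref{eq:omega}.

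Each entry of $e^{At}$ is a product of subdiagonal entries times a convolution of exponentials. Bound the exponential whose index is nearest to $3$ by its supremum, and the others by their integrals. The entry is then at most the corresponding product of consecutive terms of $(k/b,c,c,k/b)$. Since $k/b\to0$ as $b\to\infty$, summing over diagonals gives $\|e^{At}\|\le C:=2+c+c^2$ for large $b$.

Given a diagonal metric with rate $\mu\le\lambda$, restrict it to the solution $x=0$ and average, obtaining constant weights $m_i$. Put $s_i=A_{i+1,i}\sqrt{m_{i+1}/m_i}$, $a_1=b+\eps$ and $a_2=\eta+\eps$. By \eqref{eq:metric}, the symmetric tridiagonal matrix with diagonal $2(a_1,a_2,\eps,a_2,a_1)$ and off-diagonal entries $-s_i$ is positive semidefinite. Testing it on
\[
\Big(\frac{s_1s_2}{2a_1a_2},\ \frac{s_2}{a_2},\ 1,\ \frac{s_3}{a_2},\ \frac{s_3s_4}{2a_1a_2}\Big)
\]
gives
\[
2\eps\ge\frac{s_1^2s_2^2+s_3^2s_4^2}{2a_1a_2^2}
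\ge\frac{s_1s_2s_3s_4}{a_1a_2^2}
=\frac{k^2c^2\eta^2}{a_1a_2^2}\sqrt{\frac{m_5}{m_1}} .
\]
So $\eps=0$ is impossible, and the overshoot is at least $k^2c^2\eta^2/(2\eps a_1a_2^2)$. As $\eps\to0$, the ratio of this number to $\Gamma$ tends to
\[
\Big(1-\frac{c\eta}W\Big)\frac{c^2}{2+c+c^2}.
\]
This exceeds $\vartheta$ if $c$ is large and $c\eta$ is small.
\end{pf}

\subsection{Sharpness of the Radius}

Fix a smooth function $\psi:\R\to[0,1/4]$ whose derivative is supported in $[3/4,5/4]$ and satisfies $0\le\psi'\le1=\psi'(1)$. Consider the chain
\begin{equation}\label{eq:chain}
\begin{aligned}
\dot x_1&=-x_1,\\
\dot x_j&=-x_j+x_{j-1},\qquad1<j<n,\\
\dot x_n&=-x_n+\psi(x_n)+x_{n-1}.
\end{aligned}
\end{equation}
It has the form \eqref{eq:lin}, and satisfies \eqref{eq:LH} with $L=2$ and $H$ independent of $n$.

\begin{prop}\label{prop:chain}
Let $0<\lambda\le1/4$ and $n\ge\lambda^{-1}\log(1/\lambda)$. Then \eqref{eq:chain} is contracting with rate $\lambda$ and overshoot $C=e^{33\lambda n}$. For $r<n-1$ it has no $r$-separable metric valid on $|x|_\infty\le2$, whatever the rate and overshoot.
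\end{prop}
\begin{pf}
Consider a solution on $[0,\tau]$. Let $v$ be the last coordinate of the solution with the same initial state but with $\psi$ removed. Then $0\le x_n-v\le1/4$, and $v(s)=e^{-s}Q(s)$ for a polynomial $Q$ of degree less than $n$. Hence $\psi'(x_n)$ vanishes outside
\[
S=\{s\in[0,\tau]:1/2\le v(s)\le5/4\}.
\]

We bound the measure $|S|$ by an argument of Remez type. Suppose $|S|\ge\tau/2$, and choose $s_0$ with $|S\cap[0,s_0]|=\tau/4$. Then $s_1=\max S\ge s_0+\tau/4$, and $S\cap[0,s_0]$ contains $n$ points with gaps at least $\tau/(4n)$. Lagrange interpolation at these points gives
\[
\begin{aligned}
\tfrac12e^{s_1}\le Q(s_1)&\le\tfrac54e^{s_0}\sum_{k=0}^{n-1}\frac{(4n)^{n-1}}{k!(n-1-k)!}\\
&\le\tfrac54e^{s_0}8^{n-1}e^n .
\end{aligned}
\]
Thus $e^{\tau/4}\le(8e)^n$, and so $\tau\le14n$. In all cases, therefore, $|S|\le\tau/2+7n$, and $\Phi_{nn}\le e^{7n-\tau/2}$ on every interval of length $\tau$.

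In any column of $\Phi(\tau,0)$, the first $n-1$ entries sum to at most $e^{-\tau}\sum_{k<n}\tau^k/k!\le2^ne^{-\tau/2}$. By variation of constants for the last entry, and since $n\ge6$, every column sum is at most
\[
(1+\tau)2^ne^{7n-\tau/2}\le e^{8n-\tau/4}.
\]
It is also at most $1$, because the column sums of $J$ are non-positive. Taking the geometric mean with exponents $4\lambda$ and $1-4\lambda$ gives $\|\Phi\|\le\sqrt n\,e^{32\lambda n-\lambda\tau}$. Finally, $\log n=\log(\lambda n)+\log(1/\lambda)\le2\lambda n$, which proves the first claim.

For the second, let $\hat x=(a,\dots,a,1)$ with $a=1-\psi(1)$. At this point $f_2=\dots=f_n=0$ and $J_{nn}=0$. If $r<n-1$, then $m_n$ does not depend on $x_1$. Along the solution starting at $(\hat x,t)$, the other coordinates move by $o(h)$ in time $h$. Integrating the $(n,n)$ entry of \eqref{eq:metric} and letting $h\to0$ gives
\[
\frac{\partial m_n}{\partial t}(\hat x,t)\le-2\mu\,m_n(\hat x,t)
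\]
for almost all $t$. This contradicts $m_n\ge\alpha_1$.
\end{pf}

\begin{rem}
Here $Z=O(1/\eps)$ and $C\ge1/\lambda$. With $\mu=\lambda/2$ and $R=2$, Theorem~\ref{thm:loc} gives $r=O(\lambda^{-1}\log C)$, while Proposition~\ref{prop:chain} requires $r\ge(\log C)/(33\lambda)-1$. The two agree up to an absolute factor. By Remark~\ref{rem:global}, the chain does have a global state-dependent metric. So state-independence cannot simply be deleted from the hypotheses of \cite{ms}.
\end{rem}

\subsection{Limits of Exact Separability}

We close by examining the two structural hypotheses of Theorem~\ref{thm:sep}. For linear coupling in which every node receives a signal, contraction under all inputs is exactly the right condition.

\begin{prop}\label{prop:iff}
Consider \eqref{eq:lin}, and suppose that for almost every $t$, each $i$ has some $j\ne i$ with $k_{ij}(t)>0$. Then a global sum-separable metric exists if and only if the system is contracting under all inputs.
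\end{prop}
\begin{pf}
Sufficiency is Theorem~\ref{thm:sep}. Conversely, $m_i(x_i,t)$ is differentiable at almost every $(x_i,t)$. At such a point with $t$ regular, the $(i,i)$ entry of \eqref{eq:metric} gives
\[
\frac{\partial m_i}{\partial t}+\frac{\partial m_i}{\partial x_i}f_i(x,t)\le-2(J_{ii}+\mu)m_i
\]
for all values of the other coordinates. As these vary, $J_{ii}$ is fixed while $f_i$ takes every real value. Hence $\partial m_i/\partial x_i=0$ almost everywhere. The metric is thus state-independent, and gives contraction under all inputs.
\end{pf}

The greatest Jacobian cannot be dispensed with either, even when the given metric is constant. The next example is a two-node version of nonlinear diffusion, whose contraction in the $H^{-1}$ norm is classical.

\begin{prop}
Let $\varphi$ be smooth, with $\varphi'$ having range $[1,20]$. The monotone system
\[
\dot x_1=-2\varphi(x_1)+\varphi(x_2),\qquad\dot x_2=\varphi(x_1)-2\varphi(x_2)
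\]
has a constant metric, but no global sum-separable metric.
\end{prop}
\begin{pf}
Put $a_i=\varphi'(x_i)$. For $M=\frac13\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ we have $MJ=-\diag(a_1,a_2)\preceq-M$, so $M$ is a metric.

A sum-separable metric would be state-independent, by the argument of Proposition~\ref{prop:iff}, and could be made constant by averaging. The determinant of $J^\top M+MJ$ then gives $16\varrho\ge(1+\varrho)^2$, where $\varrho=m_1a_2/(m_2a_1)$. Hence $\varrho<14$. By symmetry we may assume $m_1\ge m_2$, and choosing $a_1=1$, $a_2=20$ gives a contradiction.
\end{pf}

\section{Conclusions}

We have studied how local a contraction metric for a monotone network can be. With a greatest Jacobian, the bound \eqref{eq:omega} and contraction under all inputs, it can be fully separable at any smaller rate, with a dimension-free overshoot that is asymptotically sharp. With only a bounded Lipschitz Jacobian, it can be separable up to the radius \eqref{eq:radius}, on tubes, or globally for bounded coupling.

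We do not know whether Euclidean contraction alone gives a size-independent radius on graphs of exponential growth, or whether the dependence of \eqref{eq:radius} on $R$ is necessary. We have also not characterized exact separability for general nonlinear coupling.

\end{document}
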